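\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,times,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Qbb}{\mathbb{Q}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\aipw}[1]{\hat{\mu}^{\mathrm{AIPW}}_{#1,T}}

\title{A Short Proof of the Optimality of Neyman Allocation\\ in Two-Armed Bandits with a Fixed Budget under a Small Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit fixed-budget best arm identification with two Gaussian arms of unknown variance. The main theorem of \citet{Kato2022} states that their NA-AIPW strategy attains the known-variance error exponent up to a remainder that is cubic in the gap. We give a short, elementary proof, made of one change of measure and one exponential supermartingale. It uses no limit theorem and no convergence assumption on the estimators. It also yields more. When the gap is below a fixed threshold, the remainder is zero, and at every budget $T$ the error probability obeys the known-variance Chernoff bound with $T$ reduced by $O(\log T)$.
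\end{abstract}

\section{Introduction}
In \emph{best arm identification (BAI) with a fixed budget}, an experimenter takes $T$ observations and must then name the arm with the largest mean \citep{Bubeck2009,Audibert2010}. We treat the two-armed Gaussian model $\nu=(\mathcal{N}(\mu_1,\sigma_1^2),\mathcal{N}(\mu_0,\sigma_0^2))$. The potential rewards $X_{a,t}\sim\mathcal{N}(\mu_a,\sigma_a^2)$, for $a\in\{1,0\}$ and $t\ge1$, are independent. In round $t$ the experimenter chooses an arm $A_t$, using the past and independent randomization, and observes $X_t=X_{A_t,t}$. Let $\F_t$ be generated by $(A_s,X_s)_{s\le t}$, and let $\hat a_T$ be the arm recommended at the end. We label the arms so that $\mu_1>\mu_0$ and write
\[
\Delta=\mu_1-\mu_0,\qquad \sigma=\sigma_1+\sigma_0,\qquad \delta=\Delta/\sigma .
\]

With known variances, the best exponential rate of decay of $\Pbb_\nu(\hat a_T\ne1)$ is $\delta^2/2$. It is reached by the allocation of \citet{Neyman1934}, which samples the arms in proportion to their standard deviations \citep{Glynn2004,Kaufmann2016}. For unknown variances, \citet{Kato2022} introduce the NA-AIPW strategy, which combines an estimated Neyman allocation (NA) with an augmented inverse probability weighting (AIPW) estimator. Their main theorem gives the rate $\delta^2/2-c(\delta^3+\delta^4)$, and their argument extends the Cram\'er-type martingale expansion of \citet{Fan2013}. The simplest later argument that we know is that of \citet{Kato2023}. It uses a Chernoff bound and the almost sure convergence of the conditional variance, and states the weaker rate $\delta^2/2-o(\delta^2)$. Any proof has to control the rare histories on which the variances are badly estimated, because the error event is itself exponentially rare.

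Our contribution is a self-contained proof that handles all histories at once. We first pass to a model in which the two means are equal. There the AIPW statistic is the random part of the log-likelihood ratio, up to scaling and a martingale residual, and the exponent $\delta^2/2$ factors out exactly. We then pay for the fluctuations of the residual with the negative drift of a potential, the excess length of a random walk. For all $\delta$ below a constant, the result is
\[
\Pbb_\nu(\hat a_T\ne1)\le\exp\Big(-\frac{\delta^2}{2}\,(T-C\log T)\Big).
\]
This implies the theorem of \citet{Kato2022} in full. Table~\ref{tab:comparison} compares the statements.

\begin{table}[ht]
\caption{Stated guarantees for two Gaussian arms.}
\label{tab:comparison}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & Variances & Loss in the exponent & Budget\\
\hline
\citet{Kaufmann2016} & known & $0$ & finite\\
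\citet{Kato2022} & unknown, bounded & $O(\delta^3)$ & $T\to\infty$\\
\citet{Kato2023} & unknown, bounded & $o(\delta^2)$ & $T\to\infty$\\
This paper & unknown, bounded & $0$ for $\delta\le\delta_0$ & finite\\
\hline
\end{tabular}
\end{table}

\textbf{Organization.} Sections~\ref{sec:lower} and~\ref{sec:strategy} recall the lower bound and the strategy. Section~\ref{sec:main} states and proves the results, with two short calculations placed in Appendices~\ref{app:residual} and~\ref{app:drift}. Section~\ref{sec:related} compares the proof with earlier work and credits its ingredients.

\section{Lower bound}
\label{sec:lower}
We keep the boundedness condition of \citet{Kato2022}, and we need no other.

\begin{assumption}
\label{asm:bounded}
For known constants $C_\mu>0$ and $C_{\sigma^2}>1$, both arms satisfy $|\mu_a|\le C_\mu$ and $1/C_{\sigma^2}\le\sigma_a^2\le C_{\sigma^2}$.
\end{assumption}

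The benchmark is the following result, which plays no part in the proof of the upper bound.

\begin{proposition}[Gaussian case of Theorem~12 in \citet{Kaufmann2016}]
\label{prp:lower}
Fix $\sigma_1,\sigma_0>0$. Suppose that a strategy is consistent, meaning that its error probability tends to zero in every Gaussian model with these variances and distinct means. Then, in each such model with $\mu_1>\mu_0$,
\[
\limsup_{T\to\infty}-\frac1T\log\Pbb_\nu(\hat a_T\ne1)\le\frac{\delta^2}{2}.
\]
\end{proposition}

This bound arises from moving both means to the common value
\begin{equation}
\label{eq:m}
m=\mu_1-\delta\sigma_1=\mu_0+\delta\sigma_0,
\end{equation}
which costs $\delta^2/2$ in Kullback--Leibler divergence per observation of either arm. We will use the same point for the upper bound.

\section{The NA-AIPW strategy}
\label{sec:strategy}
We recall the strategy of \citet{Kato2022}. Its target allocation is $w_a^*=\sigma_a/\sigma$.

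\subsection{Sampling rule}
The first two rounds use $A_1=1$ and $A_2=0$, with $w_{a,t}=1/2$ and $\hat\mu_{a,t}=0$. For $t\ge3$, let $N_{a,t}$ be the number of rewards observed from arm $a$ before round $t$. Let $\tilde\mu_{a,t}$ and $\tilde\sigma^2_{a,t}$ be their empirical mean and variance, both with divisor $N_{a,t}$. Project these onto $[-C_\mu,C_\mu]$ and $[1/C_{\sigma^2},C_{\sigma^2}]$, respectively, to obtain $\hat\mu_{a,t}$ and $\hat\sigma^2_{a,t}$. Given $\F_{t-1}$, arm $a$ is drawn with probability
\[
w_{a,t}=\frac{\hat\sigma_{a,t}}{\hat\sigma_{1,t}+\hat\sigma_{0,t}} .
\]
In every round, $w_{a,t}\ge p:=1/(1+C_{\sigma^2})$.

\subsection{Recommendation rule}
The AIPW estimator \citep{Robins1994} of $\mu_a$ is
\[
\aipw{a}=\frac1T\sum_{t=1}^T\hat X_{a,t},\qquad
\hat X_{a,t}=\frac{\mathbf{1}[A_t=a]\,(X_t-\hat\mu_{a,t})}{w_{a,t}}+\hat\mu_{a,t}.
\]
The strategy recommends arm $1$ exactly when $\aipw{1}\ge\aipw{0}$. Put $\varepsilon_t=2A_t-1\in\{1,-1\}$. Checking the two values of $A_t$ gives
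\begin{equation}
\label{eq:increment}
\hat X_{1,t}-\hat X_{0,t}=\frac{\varepsilon_t\,(X_t-m_t)}{w_{A_t,t}},
\qquad\text{where } m_t=w_{0,t}\hat\mu_{1,t}+w_{1,t}\hat\mu_{0,t}.
\end{equation}

\begin{remark}[Truncation of the means]
We follow Appendix~D of \citet{Kato2022}. Read literally, their main text projects the means onto $[1/C_\mu,C_\mu]$ instead. Their convergence assumption then forces $\mu_0$ and $\mu_1$, and hence $m$, into that interval, and the proof below applies unchanged.
\end{remark}

\section{Optimality of the NA-AIPW strategy}
\label{sec:main}

\begin{theorem}[Finite-budget upper bound]
\label{thm:main}
There are constants $\delta_0,C>0$, depending only on $C_\mu$ and $C_{\sigma^2}$, with the following property. If Assumption~\ref{asm:bounded} holds and $0<\delta\le\delta_0$, then for every $T\ge2$,
\[
\Pbb_\nu\big(\aipw{1}\le\aipw{0}\big)\le\exp\Big(-\frac{\delta^2}{2}\,(T-C\log T)\Big).
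\]
\end{theorem}

The first corollary is the main theorem of \citet{Kato2022}, without their assumption on the convergence rates of $\hat\mu_{a,t}$ and $w_{a,t}$, and without their upper limit on $\Delta$.

\begin{corollary}[Theorem~4.2 of \citet{Kato2022}]
\label{cor:source}
For every $C_0>0$ there is $C_1>0$, depending only on $C_0$, $C_\mu$ and $C_{\sigma^2}$, such that every $\nu$ satisfying Assumption~\ref{asm:bounded} obeys
\begin{equation}
\label{eq:moment}
\sup_{t\ge1}\Ebb_\nu\Big[\exp\Big(C_0\,\frac{|\hat X_{1,t}-\hat X_{0,t}-\Delta|}{\sigma^2}\Big)\,\Big|\,\F_{t-1}\Big]\le C_1
\end{equation}
and, with $c=C_1$,
\begin{equation}
\label{eq:source}
\liminf_{T\to\infty}-\frac1T\log\Pbb_\nu\big(\aipw{1}<\aipw{0}\big)\ge\frac{\delta^2}{2}-c\,(\delta^3+\delta^4).
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{eq:increment}, $|\hat X_{1,t}-\hat X_{0,t}-\Delta|\le(|X_{1,t}|+|X_{0,t}|+C_\mu)/p+2C_\mu$. The right side is independent of $\F_{t-1}$, and each of its exponential moments is bounded uniformly under Assumption~\ref{asm:bounded}. Since $\sigma^{-2}\le C_{\sigma^2}$, this gives \eqref{eq:moment}. Enlarge $C_1$ so that $C_1\ge1/(2\delta_0)$. For $\delta\le\delta_0$, Theorem~\ref{thm:main} gives \eqref{eq:source}. For $\delta>\delta_0$, the right side of \eqref{eq:source} is negative.
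\end{proof}

The second corollary shows that optimality does not require the limit $\Delta\to0$.

\begin{corollary}[Exact optimality under a small gap]
\label{cor:exact}
If Assumption~\ref{asm:bounded} holds and $0<\delta\le\delta_0$, then
\[
\lim_{T\to\infty}-\frac1T\log\Pbb_\nu(\hat a_T\ne1)=\frac{\Delta^2}{2(\sigma_1+\sigma_0)^2}.
\]
\end{corollary}

\begin{proof}
For any fixed real means, \eqref{eq:increment} shows that $(\hat X_{1,t}-\hat X_{0,t}-\Delta)_{t\ge3}$ are martingale differences of bounded variance. By Chebyshev's inequality the strategy is consistent, so Proposition~\ref{prp:lower} applies. Theorem~\ref{thm:main} gives the matching bound.
\end{proof}

We now prove Theorem~\ref{thm:main}.

\subsection{Change of measure to equal means}
Let $\Qbb$ be the law of the experiment when both means are replaced by the value $m$ in \eqref{eq:m}, with the same variances and the same strategy. Put $Z_t=(X_t-m)/\sigma_{A_t}$. Under $\Qbb$, the variable $Z_t$ is standard normal and independent of $(\F_{t-1},A_t)$. The sampling probabilities cancel from the likelihood ratio, so on $\F_T$,
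\begin{equation}
\label{eq:lr}
\frac{\mathrm{d}\Pbb_\nu}{\mathrm{d}\Qbb}=\exp\Big(\delta\sum_{t=1}^T\varepsilon_tZ_t-\frac{T\delta^2}{2}\Big).
\end{equation}

Sum \eqref{eq:increment} over $t\le T$. The common value $m_1=m_2$ cancels between the first two terms, so from now on we set $m_1=m_2=m$. Substituting $X_t=m+\sigma w^*_{A_t}Z_t$ gives
\[
\frac{T}{\sigma}\big(\aipw{1}-\aipw{0}\big)=\sum_{t=1}^T(\varepsilon_tZ_t-D_t),
\qquad
D_t=\frac{\varepsilon_t}{w_{A_t,t}}\Big((w_{A_t,t}-w^*_{A_t})Z_t+\frac{m_t-m}{\sigma}\Big).
\]
The residual satisfies $\EQ[D_t\mid\F_{t-1}]=0$. Indeed, its first term is centered because $Z_t$ is. Its second term vanishes for $t\le2$, and for $t\ge3$ we have $\EQ[\varepsilon_t/w_{A_t,t}\mid\F_{t-1}]=1-1=0$.

On the event $\aipw{1}\le\aipw{0}$ we have $\sum_t\varepsilon_tZ_t\le\sum_tD_t$. Hence \eqref{eq:lr} yields
\begin{equation}
\label{eq:reduction}
\Pbb_\nu\big(\aipw{1}\le\aipw{0}\big)\le e^{-T\delta^2/2}\;\EQ\exp\Big(\delta\sum_{t=1}^TD_t\Big).
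\end{equation}

\subsection{A potential for the estimation error}
We collect the noise in the counts, the means and the variances into one $\Qbb$-martingale. With $\pi_t=\Qbb(A_t=1\mid\F_{t-1})$, define
\[
d_t=\big(A_t-\pi_t,\ A_tZ_t,\ (1-A_t)Z_t,\ A_t(Z_t^2-1),\ (1-A_t)(Z_t^2-1)\big),
\qquad M_t=\sum_{s<t}d_s .
\]
The walk $V_t=(t,M_t)\in\mathbb{R}^6$ advances by one unit per round along its first axis. Writing $|\cdot|$ for the Euclidean norm, set
\[
r_t=\max\Big\{\frac{|M_t|}{|V_t|},\ \frac1t\Big\},\qquad
\ell_t=|V_{t+1}|-|V_t|-1,\qquad H_t=2+Z_t^2 .
\]
Thus $r_t\le1$ is $\F_{t-1}$-measurable and measures the angle between the walk and that axis. The $\ell_t$ are the increments of the potential $|V_t|-t$, so
\begin{equation}
\label{eq:telescope}
\sum_{t=1}^T\ell_t=|V_{T+1}|-(T+1)\ge0 .
\end{equation}
The next two lemmas say that the residual has size $O(r_t)$, while the potential drifts down at rate $r_t^2/2$, up to a term of order $1/t$.

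\begin{lemma}
\label{lem:residual}
There is $K>0$, depending only on $C_\mu$ and $C_{\sigma^2}$, such that $|D_t|\le Kr_tH_t$ for all $t\ge1$.
\end{lemma}

\begin{lemma}
\label{lem:drift}
For all $t\ge1$, we have $|\ell_t|\le2\min\{H_t,\,r_tH_t^2\}$ and $\EQ[\ell_t\mid\F_{t-1}]\le-r_t^2/2+6/t$.
\end{lemma}

They are proved in Appendices~\ref{app:residual} and~\ref{app:drift}.

\subsection{The supermartingale}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B=K+2$ and $\kappa=\EQ[H_1^4e^{H_1/4}]$. Then $\kappa$ is a finite absolute constant and $\kappa\ge16$. Put
\[
\delta_0=\frac{1}{\kappa B^2},\qquad \eta=\kappa B^2\delta^2,\qquad U_t=\delta D_t+\eta\ell_t .
\]
For $\delta\le\delta_0$ we have $\eta\le\delta$ and $B\delta\le1/4$. The two lemmas therefore give
\[
|U_t|\le B\delta\min\{H_t,\,r_tH_t^2\},\qquad\text{and so}\qquad
U_t^2e^{|U_t|}\le B^2\delta^2r_t^2\,H_t^4e^{H_t/4}.
\]
Using $e^u\le1+u+u^2e^{|u|}/2$ and $\EQ[D_t\mid\F_{t-1}]=0$, we obtain
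\[
\EQ\big[e^{U_t}\mid\F_{t-1}\big]
\le1+\eta\Big(-\frac{r_t^2}{2}+\frac6t\Big)+\frac{\kappa B^2\delta^2r_t^2}{2}
=1+\frac{6\eta}{t}.
\]
The terms in $r_t$ have cancelled, and the bound is deterministic. By \eqref{eq:telescope} and successive conditioning, for $T\ge2$,
\[
\EQ\exp\Big(\delta\sum_{t=1}^TD_t\Big)\le\EQ\exp\Big(\sum_{t=1}^TU_t\Big)
\le\prod_{t=1}^T\Big(1+\frac{6\eta}{t}\Big)\le e^{6\eta(1+\log T)}\le e^{15\eta\log T}.
\]
Inserting this into \eqref{eq:reduction} proves the theorem with $C=30\kappa B^2$.
\end{proof}

\section{Discussion and related work}
\label{sec:related}

\subsection{Comparison with earlier proofs}
\citet{Kato2022} and \citet{Kato2023} both compute the conditional variance of the AIPW increment, show that it converges almost surely, and then transfer this to an exponential moment. We need none of these steps. The leading term comes from the identity \eqref{eq:lr}, so crude bounds on the residual suffice.

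The transfer is also the delicate part of those arguments. The proof of Lemma~F.4 in \citet{Kato2022} and Step~2 of the proof in \citet{Kato2023} equate $\Ebb\prod_te^{\lambda\xi_t}$ with $\Ebb\prod_t\Ebb[e^{\lambda\xi_t}\mid\F_{t-1}]$. This fails for general martingale differences: take $\xi_1$ to be a fair sign, and $\xi_2$ an independent fair sign multiplied by $\mathbf{1}[\xi_1=1]$. Moreover, almost sure convergence holds from a random time onward, and by itself gives no exponential bound on that time. In our proof the potential supplies the control of atypical histories.

\subsection{Sources of the ideas}
The strategy and the statement of Corollary~\ref{cor:source} are due to \citet{Kato2022}. Change of measure is the standard route to bandit lower bounds \citep{Lai1985}, and the point \eqref{eq:m} is the minimizer in the bound of \citet{Kaufmann2016}. \citet{Adusumilli2022} uses the fact that mean shifts proportional to the standard deviations make the two arms equally informative to prove the minimax optimality of the Neyman allocation. Turning a negative drift into an exponential moment bound is a classical technique \citep{Hajek1982}. Our potential equals $t\,\psi(|M_t|/t)$, where $\psi(x)=\sqrt{1+x^2}-1$ is the familiar pseudo-Huber function \citep{Charbonnier1997}. The $O(\log T)$ overhead parallels the logarithmic Neyman regret that \citet{Neopane2024} obtain for mean squared error. We are not aware of an earlier use of this combination, or of earlier statements of Theorem~\ref{thm:main} and Corollary~\ref{cor:exact}.

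\subsection{Scope of the result}
The variance bounds matter. \citet{LiWan2026} show that when the variances are unrestricted, every consistent procedure that tracks the rate-optimal allocation has exponent zero. Under Assumption~\ref{asm:bounded} the sampling probabilities stay above $p$, and our threshold $\delta_0$ shrinks with $p$. We have not optimized $\delta_0$ or $C$. \citet{Degenne2023} and \citet{Goldberger2026} give further obstacles to optimality at every instance, for Bernoulli arms and for three or more arms. \citet{Kato2024} studies small gaps with several arms.

The main theorem of \citet{Kato2022} is stated for Gaussian models, as is ours. Their auxiliary martingale expansion is phrased for sub-exponential rewards, and we neither use nor reprove it. Gaussianity enters our proof through \eqref{eq:lr} and the moments of $H_t$.

\section{Conclusion}
The small-gap optimality of the NA-AIPW strategy follows from a likelihood-ratio identity and a one-step drift inequality. The same argument shows that, below a fixed gap, estimating bounded variances costs nothing in the error exponent and $O(\log T)$ rounds in the Chernoff bound. We leave open the largest gap for which this remains true.

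\begin{thebibliography}{99}

\bibitem[Adusumilli(2022)]{Adusumilli2022}
K.~Adusumilli. Neyman allocation is minimax optimal for best arm identification with two arms. arXiv:2204.05527, 2022.

\bibitem[Audibert et~al.(2010)]{Audibert2010}
J.-Y.~Audibert, S.~Bubeck, and R.~Munos. Best arm identification in multi-armed bandits. In \emph{Conference on Learning Theory}, 2010.

\bibitem[Bubeck et~al.(2009)]{Bubeck2009}
S.~Bubeck, R.~Munos, and G.~Stoltz. Pure exploration in multi-armed bandits problems. In \emph{Algorithmic Learning Theory}, 2009.

\bibitem[Charbonnier et~al.(1997)]{Charbonnier1997}
P.~Charbonnier, L.~Blanc-F\'eraud, G.~Aubert, and M.~Barlaud. Deterministic edge-preserving regularization in computed imaging. \emph{IEEE Transactions on Image Processing}, 6(2), 1997.

\bibitem[Degenne(2023)]{Degenne2023}
R.~Degenne. On the existence of a complexity in fixed budget bandit identification. In \emph{Conference on Learning Theory}, 2023.

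\bibitem[Fan et~al.(2013)]{Fan2013}
X.~Fan, I.~Grama, and Q.~Liu. Cram\'er large deviation expansions for martingales under Bernstein's condition. \emph{Stochastic Processes and their Applications}, 123(11), 2013.

\bibitem[Glynn and Juneja(2004)]{Glynn2004}
P.~Glynn and S.~Juneja. A large deviations perspective on ordinal optimization. In \emph{Winter Simulation Conference}, 2004.

\bibitem[Goldberger(2026)]{Goldberger2026}
M.~Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.

\bibitem[Hajek(1982)]{Hajek1982}
B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability}, 14(3), 1982.

\bibitem[Kato(2023)]{Kato2023}
M.~Kato. Locally optimal fixed-budget best arm identification in two-armed Gaussian bandits with unknown variances. arXiv:2312.12741, 2023.

\bibitem[Kato(2024)]{Kato2024}
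M.~Kato. Generalized Neyman allocation for locally minimax optimal best-arm identification. arXiv:2405.19317, 2024.

\bibitem[Kato et~al.(2022)]{Kato2022}
M.~Kato, K.~Ariu, M.~Imaizumi, M.~Nomura, and C.~Qin. Optimal best arm identification in two-armed bandits with a fixed budget under a small gap. arXiv:2201.04469, 2022.

\bibitem[Kaufmann et~al.(2016)]{Kaufmann2016}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{Journal of Machine Learning Research}, 17(1), 2016.

\bibitem[Lai and Robbins(1985)]{Lai1985}
T.~L.~Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6(1), 1985.

\bibitem[Li and Wan(2026)]{LiWan2026}
Z.~Li and Y.~Wan. Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669, 2026.

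\bibitem[Neopane et~al.(2024)]{Neopane2024}
O.~Neopane, A.~Ramdas, and A.~Singh. Logarithmic Neyman regret for adaptive estimation of the average treatment effect. arXiv:2411.14341, 2024.

\bibitem[Neyman(1934)]{Neyman1934}
J.~Neyman. On the two different aspects of the representative method. \emph{Journal of the Royal Statistical Society}, 97(4), 1934.

\bibitem[Robins et~al.(1994)]{Robins1994}
J.~M.~Robins, A.~Rotnitzky, and L.~P.~Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89(427), 1994.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:residual}}
\label{app:residual}
\begin{proof}
Constants in $O(\cdot)$ depend only on $C_\mu$ and $C_{\sigma^2}$. Since $w_{a,t}\ge p$, $1/\sigma=O(1)$ and $\max\{1,|Z_t|\}\le H_t$, it suffices to show that
\begin{equation}
\label{eq:accuracy}
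|w_{1,t}-w_1^*|+|m_t-m|=O(r_t).
\end{equation}
The left side is at most $1+2C_\mu$, so we may assume $r_t\le p/8\le1/16$. Then $t\ge16$. Also $|M_t|\le r_t|V_t|\le r_t(t+|M_t|)$, whence $|M_t|\le2tr_t\le pt/4$.

Because $\pi_1+\pi_2=1=w_{1,1}+w_{1,2}$, the first coordinate of $M_t$ equals
\[
N_{1,t}-\sum_{s<t}w_{1,s}=\sum_{s<t}w_{0,s}-N_{0,t}.
\]
Thus $N_{a,t}\ge p(t-1)-pt/4\ge pt/2$ for both arms.

Fix an arm $a$. Let $x$ and $y$ be the averages of $Z_s$ and $Z_s^2-1$ over the rounds $s<t$ with $A_s=a$. Each is a coordinate of $M_t$ divided by $N_{a,t}$, so $|x|,|y|\le4r_t/p\le1/2$. Therefore
\[
\tilde\mu_{a,t}-m=\sigma_ax=O(r_t),\qquad
\tilde\sigma^2_{a,t}-\sigma_a^2=\sigma_a^2(y-x^2)=O(r_t).
\]
The truncation intervals contain $m\in[\mu_0,\mu_1]$ and $\sigma_a^2$, respectively, so projection does not increase these errors. Finally, $m_t$ is a convex combination of $\hat\mu_{1,t}$ and $\hat\mu_{0,t}$, and the map $(u,v)\mapsto\sqrt u/(\sqrt u+\sqrt v)$ is Lipschitz on $[1/C_{\sigma^2},C_{\sigma^2}]^2$. This proves \eqref{eq:accuracy}.
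\end{proof}

\section{Proof of Lemma~\ref{lem:drift}}
\label{app:drift}
\begin{proof}
The step $v=V_{t+1}-V_t=(1,d_t)$ satisfies $|v|^2\le2+Z_t^2+(Z_t^2-1)^2\le H_t^2$. The triangle inequality gives $|\ell_t|\le H_t+1\le2H_t$. Next,
\[
|V_t|^2+\langle V_t,v\rangle\ \le\ |V_t|\,|V_t+v|\ \le\ |V_t|^2+\langle V_t,v\rangle+\frac{|v|^2}{2},
\]
by the Cauchy--Schwarz inequality on the left and $ab\le(a^2+b^2)/2$ on the right. Divide by $|V_t|\ge t$, and write $\rho=|M_t|/|V_t|$, so that $t/|V_t|=\sqrt{1-\rho^2}$. We get
\[
\ell_t=-\Big(1-\sqrt{1-\rho^2}\Big)+\frac{\langle M_t,d_t\rangle}{|V_t|}+R_t,
\qquad 0\le R_t\le\frac{H_t^2}{2t}.
\]
Here $\rho^2/2\le1-\sqrt{1-\rho^2}\le\rho$. Since $H_t\ge2$, it follows that
\[
|\ell_t|\le r_t\big(1+H_t+H_t^2/2\big)\le2r_tH_t^2 .
\]
Finally, $\EQ[d_t\mid\F_{t-1}]=0$, $\EQ[H_t^2\mid\F_{t-1}]=11$ and $r_t^2\le\rho^2+1/t$. Hence
\[
\EQ[\ell_t\mid\F_{t-1}]\le-\frac{\rho^2}{2}+\frac{11}{2t}\le-\frac{r_t^2}{2}+\frac6t .\qedhere
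\]
\end{proof}

\end{document}
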